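# The Price of Differential Privacy for Swap Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal and Singh showed that $\varepsilon$-differential privacy adds only $\tilde O(1/\varepsilon)$ to the regret of online linear optimization in fixed dimension. Their argument does not survive the standard reduction to swap regret, in which each learner's losses depend on its own noise. We show that the price is additive nonetheless. With $N$ actions and an oblivious adversary, we give an efficient $\varepsilon$-differentially private algorithm with swap regret $O(\sqrt{NT\log N})+\tilde O(N^4/\varepsilon)$. Under bandit feedback we obtain $O(N\sqrt{T\log N})+\tilde O(N^{4.5}/\varepsilon)$. We also prove a lower bound of $\tilde\Omega(\min\{T,N/\varepsilon\})$, so the price must be polynomial in $N$, unlike that of external regret. Here $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $N$ and $T$.

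## 1 Introduction

An online learner has low *external* regret if no fixed action would have done much better. It has low *swap* regret if no rule of the form "whenever you played $i$, play $\phi(i)$" would have done much better. The second guarantee underlies calibration and correlated equilibrium (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). Without privacy it follows from the first: run one external-regret learner per action, play a stationary distribution $x_t$ of their recommendations, and give learner $i$ the loss $x_t(i)\,l_t$ (Blum and Mansour, 2007).

Agarwal and Singh (2017) made external regret private at an additive cost. They run Follow-the-Regularized-Leader on noisy prefix sums, and observe that its expected loss is unchanged if the noise is drawn just once. This step requires losses that do not depend on the noise. In the reduction above they do depend on it, because $x_t$ is computed from every learner's noisy output, and the same noise is reused for many rounds.

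This paper asks whether privacy remains free inside such a feedback loop. For swap regret we show that it does, with both full and bandit feedback.

### 1.1 Full-Information Setting: An Additive Price

Theorem 3.1 bounds the expected swap regret by $O(\sqrt{NT\log N})+\tilde O(N^4/\varepsilon)$. The first term is the non-private bound of Blum and Mansour, with no extra logarithm in $T$. For fixed $N$, privacy is therefore free down to $\varepsilon=\mathrm{polylog}(T)/\sqrt T$.

Theorem 3.7 shows that the additive term must be at least $N/\varepsilon$, up to logarithms. For external regret it is only polylogarithmic in $N$ (Asi et al., 2026).

### 1.2 Bandits: Exploring from a Fixed Reference

Our algorithm stays within a constant factor of a reference distribution that changes only between epochs. It can thus explore from the reference alone, and the same analysis covers bandit feedback (Theorem 4.1). Agarwal and Singh asked whether $T$ and $\varepsilon$ can be separated additively for bandits. Theorem 4.1 gives such a separation for multi-armed bandits against the stronger swap benchmark.

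| Feedback | From existing tools | This paper | Best non-private bound |
|---|---|---|---|
| Full | $\tilde O(N\sqrt{T/\varepsilon})$ | $O(\sqrt{NT\log N})+\tilde O(N^4/\varepsilon)$ | $O(\sqrt{NT\log N})$ |
| Bandit | $\tilde O(N\sqrt{T/\varepsilon})$ | $O(N\sqrt{T\log N})+\tilde O(N^{4.5}/\varepsilon)$ | $O(N\sqrt T)$ |

*Table 1: Swap regret under $\varepsilon$-differential privacy. The new bounds are aimed at long horizons, $T\ge \mathrm{poly}(N,\log T)/\varepsilon$.*

### 1.3 Related Work

Tree-based aggregation is due to Dwork et al. (2010) and Chan et al. (2011). Agarwal and Singh (2017) used it to obtain external regret $O(\sqrt{T\log N})+\tilde O(N/\varepsilon)$ for experts. Asi et al. (2023) separated oblivious from adaptive adversaries, and Asi et al. (2026) reached $\tilde O(\sqrt T+1/\varepsilon)$ against oblivious ones. For bandits, Asi et al. (2025) obtained external regret $\tilde O(\sqrt{NT/\varepsilon})$ by batching.

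We know of no published additive bound for swap regret. Kearns et al. (2014) showed that swap-regret algorithms tolerate independent noise on each loss, at a cost that multiplies $\sqrt T$. Adding such noise to batches of length $N/\varepsilon$, or $1/\varepsilon$ for bandits, gives the first column of bounds in Table 1. The non-private bandit bound is due to Ito (2020). Our lower bound reduces to those of Dagan et al. (2024) and Peng and Rubinstein (2024).

Several of our ingredients are borrowed:

- Potentials on pairs of actions appear in Cesa-Bianchi and Lugosi (2003), and second-order penalties in Cesa-Bianchi et al. (2007).
- Anagnostides et al. (2022) used the Markov chain tree theorem to prove multiplicative stability of stationary distributions.
- The logarithmic tail of our potential plays the role of the small log-barrier of Bubeck et al. (2018).
- Letting a learner's gains pay for its private updates is central to Asi et al. (2026).
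- Zhang et al. (2024) replace a fixed point by an average of $K$ iterates, with error $O(1/K)$. Our replacement is related, but needs exponentially small error because every level adds noise.

### 1.4 Overview of Our Techniques

**Unrolling the loop.** During an epoch we freeze a weighted graph on the actions and its stationary distribution $p$. A first learner tracks the regrets of $p$ and perturbs the edge weights slightly. This unbalances the flow, and a correction $u^1$ to the play restores balance. The regrets caused by $u^1$ go to a *second* learner, whose perturbation calls for a correction $u^2$, and so on. No learner's input depends on its own noise. The corrections shrink geometrically, so $O(\log T)$ levels suffice.

**Epochs that pay for themselves.** The corrections shrink only while the perturbations are small, so we restart when one becomes large. A restart adds fresh noise to the state. However, the learners use a larger step size than the potential requires, so a large perturbation comes with a gain. The logarithmic tail of the potential makes this gain exceed the cost of the restart, even when the perturbed edge has tiny weight.

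## 2 Model and Preliminaries

Throughout, $N,T\ge2$ and $0<\varepsilon\le1$. The losses $l_1,\dots,l_T\in[-1,1]^N$ are fixed in advance.

**Full-Information Setting:** In round $t$ the algorithm outputs a distribution $x_t$ on $[N]$ and then sees $l_t$. Define
$$R_{ij}=\sum_{t=1}^T x_t(i)\big(l_t(i)-l_t(j)\big),\qquad \mathrm{Swap}(R)=\max_{\phi:[N]\to[N]}\sum_i R_{i\phi(i)}.$$
We bound $\mathbb E\,\mathrm{Swap}(R)$. Sampling an action from each $x_t$ adds $O(\sqrt{NT\log N})$, by the Azuma–Hoeffding inequality and a union bound over $\phi$.

**Bandit Setting:** The algorithm outputs an arm $i_t$ with conditional law $x_t$ and sees only $l_t(i_t)$. As is common with this feedback, we put the maximum outside the expectation and bound
$$\mathrm{Swap}(\mathbb E R)=\max_\phi\ \mathbb E\sum_t\big(l_t(i_t)-l_t(\phi(i_t))\big).$$

**Differential Privacy:** An algorithm is $\varepsilon$-differentially private if replacing one loss vector changes the probability of every set of output sequences by a factor of at most $e^\varepsilon$.

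**Notation:** Let $\mathcal E=\{(i,j):i\ne j\}$. Products, quotients, inequalities and scalar functions act coordinatewise on vectors. For a learning rate $\eta$ and $u,l\in\mathbb R^N$, define $g(u,l)\in\mathbb R^{\mathcal E}$ by
$$g(u,l)_{ij}=\eta\,u_i\,(l(i)-l(j)).$$
Call $F\in\mathbb R^{\mathcal E}$ a *circulation* if $\sum_jF_{ij}=\sum_jF_{ji}$ for every $i$. In that case $\sum_{ij}F_{ij}(l(i)-l(j))=0$ for every $l$. We fix
$$h=\lceil\log_2T\rceil+1,\quad \omega=\frac1{Nh},\quad \rho=\frac16\sqrt{\frac\omega N},\quad \Lambda=\ln(2hN^2T^2),\quad c_k=32(k+1)^2 .$$
For $k$ ranging over $0,\dots,h-1$, we have $c_k\le32h^2$, $\sum_k1/c_k\le1/16$ and $\sum_kc_k9^{-k}\le64$.

## 3 Full-Information Setting: An Additive Price

We first state the main result, then describe the template behind it. Section 4 reuses the template.

**Theorem 3.1.** *Run Algorithm 1 with the full-information feedback rule and $\eta=\min\{\eta_0,\sqrt{N\ln N/T}\}$, where $\eta_0$ is defined in (2). It is $\varepsilon$-differentially private, and on every loss sequence*
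$$\mathbb E\,\mathrm{Swap}(R)=O\Big(\sqrt{NT\log N}+\frac{N^4\log^8(NT)}{\varepsilon}\Big).$$

**The potential.** For real $s$, let
$$r(s)=1+(\ln\omega-s)_+,\qquad w(s)=\begin{cases}\min\{1,e^s\},&s\ge\ln\omega,\\ \omega/r(s),&s<\ln\omega,\end{cases}\qquad \psi(s)=\int_0^sw(y)\,dy .$$
Then $\psi$ is convex, $0<w\le1\le r$, and $wr\ge\omega$. Put $s_0=-\ln N$.

**Lemma 3.2 (Potential).**

*(i) If $|z|\le r(s)/2$, then $\psi(s+z)\le\psi(s)+w(s)z+2w(s)z^2/r(s)$.*

*(ii) If $s\ge s_0-T$, then $s_+\le\psi(s)-\psi(s_0)+2/N$.*

The algorithm keeps a state $S\in\mathbb R^{\mathcal E}$ with potential $\Psi(S)=\sum_{ij}\psi(S_{ij})$. Given $S$, write $w=w(S)$ and $r=r(S)$. Let $p>0$ be the unique probability vector for which $(p_iw_{ij})$ is a circulation. Define the local inner product $\langle X,Y\rangle_S=\sum_{ij}(w_{ij}/r_{ij})X_{ij}Y_{ij}$, with norm $\|\cdot\|_S$. Since $wr\ge\omega$,
$$\|X/r\|_2\le\|X\|_S/\sqrt\omega. \tag{1}$$

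**Lemma 3.3 (Balancing).** *For all $u\in\mathbb R^N$ and $\theta\in\mathbb R^{\mathcal E}$, there is a unique $v=\mathrm{Bal}(u,\theta)$ such that $\sum_iv_i=0$ and $\big(w_{ij}(v_i+u_i\theta_{ij})\big)$ is a circulation. If $|u|\le\alpha p$, then $|v|\le2\sqrt N\|\theta\|_2\,\alpha p$.*

Both lemmas are proved in the appendix. Computing $\mathrm{Bal}$ amounts to solving one linear system.

**Feedback rules.** Given $S$, a feedback rule specifies positive noise scales $\sigma\in\mathbb R^{\mathcal E}$ with $\sigma^2\le r/w$, and a vector $\pi\in[0,1]^N$. It also specifies an unbiased estimate $\hat l_t$ of $l_t$, computed from $l_t$, $p$ and fresh coins only. We require, for some $G\ge1$ not depending on $S$ and every fixed $u$ with $|u|\le p$:

- **(F1)** $\|g(u,\hat l_t)/\sigma\|_1\le\eta G$ always.
- **(F2)** $\mathbb E\|g(u,\hat l_t)\|_S^2\le4\eta^2\sum_{ij}w_{ij}\pi_i$.

The *full-information rule* is $\hat l_t=l_t$, $\sigma=\mathbf 1$, $\pi=p$ and $G=2N$. Both conditions follow from $|g(u,l_t)_{ij}|\le2\eta p_i$.

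For any rule, set
$$\lambda=\frac{6\eta Gh}{\varepsilon},\qquad \eta_0=\frac{\varepsilon\rho}{6\cdot10^4\,GNh^5\Lambda}. \tag{2}$$
A *noise vector* has independent coordinates $\sigma_{ij}\cdot\mathrm{Lap}(\lambda)$. Inside an epoch, rounds and their losses are numbered from $1$.

> **Algorithm 1: Cascade template for swap regret**
>
> Set $S=s_0\mathbf 1$ and $m=\lfloor1/(2048\eta^2)\rfloor$. While rounds remain, run an epoch:
>
> 1. Compute $w,r,p,\sigma,\pi$ from $S$. Start fresh copies $k=0,\dots,h-1$ of Algorithm 2, with $\tilde X^k_0=0$.
> 2. For $t=1,2,\dots$:
>    - Set $u^0_t=p$, and $u^{k+1}_t=\mathrm{Bal}\big(u^k_t,\ c_k\tilde X^k_{t-1}/r\big)$ for $k=0,\dots,h-2$.
>    - Play $x_t=\sum_ku^k_t$ and obtain $\hat l_t$.
>    - For each $k$, give $g^k_t=g(u^k_t,\hat l_t)$ to copy $k$ and receive $\tilde X^k_t$.
>    - Stop if $c_k\|\tilde X^k_t\|_S>\rho$ for some $k$, and call the epoch *triggered*. Also stop if $t=m$ or no rounds remain.
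> 3. Let $\tau$ be the length of the epoch, $X=\sum_{t\le\tau}g(x_t,\hat l_t)$ and $D_{ij}=256\eta^2\tau\pi_i$. Draw a fresh noise vector $\xi$ and replace $S$ by $S'=S+(X+\xi)-D$.

> **Algorithm 2: Tree-based aggregation**
>
> Let $\mathrm{low}(s)$ be the largest power of two dividing $s$, and let $s^+=s+\mathrm{low}(s)$. On receiving $g_t$:
>
> 1. Record the sum of the inputs in the block $(t-\mathrm{low}(t),t]$, plus a fresh noise vector $z_t$.
> 2. Return the sum $\tilde X_t$ of the records whose index $s$ satisfies $s\le t<s^+$.

There are at most $h$ indices with $s\le t<s^+$, and their blocks partition $\{1,\dots,t\}$. Each round lies in at most $h$ blocks.

### 3.1 Proof of Theorem 3.1

Everything up to (8) holds for any feedback rule and any $\eta\le\eta_0$.

In every round that is played, $c_k\|\tilde X^k_{t-1}\|_S\le\rho$. By (1), the second argument of $\mathrm{Bal}$ then has Euclidean norm at most $1/(6\sqrt N)$. Whatever the noise, Lemma 3.3 gives
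$$|u^k_t|\le3^{-k}p,\qquad p/2\le x_t\le3p/2. \tag{3}$$
The entries of $u^k_t$ sum to zero for $k\ge1$, so $x_t$ is a distribution.

**Privacy:**

**Lemma 3.4.** *The transcript consisting of the feedback coins, all records of Algorithm 2, and all vectors $X+\xi$ is $\varepsilon$-differentially private.*

*Proof.* The states, the epoch boundaries and the vectors $u^k_t$ are functions of earlier entries of the transcript. Fix a transcript. Its density is a product of coin probabilities, which do not involve the losses, and shifted Laplace densities.

Now replace one loss vector, and measure the resulting shifts in the norm $\|\cdot/\sigma\|_1$. By (F1) and (3), at most $h$ block sums of copy $k$ move, each by at most $2\cdot3^{-k}\eta G$. One vector $X$ moves, by at most $3\eta G$. The total is at most $3\eta G(h+1)\le\varepsilon\lambda$, so the density changes by a factor of at most $e^\varepsilon$. ∎

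The outputs are obtained from this transcript by post-processing, so they are private too.

**Regret Analysis:** A run uses at most $2hN^2T$ scalar Laplace variables. With probability at least $1-1/T$, all lie in $[-\lambda\Lambda,\lambda\Lambda]$. We may therefore analyze the algorithm with each variable conditioned on that interval. This changes either regret measure by at most $4$, and the variables remain independent and symmetric.

Put $\zeta=hN\lambda\Lambda$. Then (2) gives
$$\eta G\le\zeta\le\frac{\rho}{10^4h^3}\le\frac{\rho}{2c_k}. \tag{4}$$
Since $\sigma^2\le r/w$, each noise vector has local norm at most $\zeta/h$. For the same reason, (F1) gives $\|g^k_t\|_S\le3^{-k}\zeta$ for $t\le\tau$.

Fix an epoch and condition on everything before it. Write $X^k_t=\sum_{s\le t}g^k_s$ and $Z^k_t=\tilde X^k_t-X^k_t$, so that $\|Z^k_t\|_S\le\zeta$. For $1\le t\le\tau$ we have $X^k_t=\tilde X^k_{t-1}-Z^k_{t-1}+g^k_t$, and hence
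$$\|X^k_t\|_S\le\rho/c_k+2\zeta\le2\rho/c_k. \tag{5}$$

The next lemma takes the place of the one-shot noise argument of Agarwal and Singh. Its bound does not grow with the length of the epoch.

**Lemma 3.5 (Noise up to a stopping time).** *For each $k$,*
$$\Big|\,\mathbb E\sum_{t\le\tau}c_k\langle Z^k_{t-1},g^k_t\rangle_S\Big|\le8\zeta\rho .$$

*Proof.* Extend the recursion of step 2 to all $t\ge1$ by ignoring the stopping rule, keeping $S$ fixed, and taking zero losses beyond the horizon. This is well defined because $\mathrm{Bal}$ accepts all arguments and the losses are fixed in advance. By induction on $k$, the whole sequence $(X^k_t)_{t\ge1}$ is a function of the estimates $\hat l_t$ and the noise of copies $0,\dots,k-1$.

The vector $z^k_s$ occurs in $Z^k_{t-1}$ exactly when $s<t\le s^+$. Therefore
$$\sum_{t\le\tau}\langle Z^k_{t-1},g^k_t\rangle_S=\sum_{s\le\tau}\big\langle z^k_s,\ X^k_{\min\{\tau,s^+\}}-X^k_s\big\rangle_S .$$
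Let $Y_s=X^k_{s^+}-X^k_s$ if this vector has local norm at most $4\rho/c_k$, and $Y_s=0$ otherwise. The event $\{s\le\tau\}$ depends only on the estimates and on noise with time index less than $s$. Thus $z^k_s$ is independent of the pair $(Y_s,\mathbf 1\{s\le\tau\})$, and
$$\mathbb E\sum_{s\le\tau}\langle z^k_s,Y_s\rangle_S=0 .$$
By (5), the two sums over $s$ have the same term whenever $s^+\le\tau$. At most $h$ indices satisfy $s\le\tau<s^+$. For each of them the terms differ by at most $(\zeta/h)(8\rho/c_k)$. ∎

Put $\gamma=\rho^2/(512h^2)$. By (4), $8h\zeta\rho+2\zeta^2\le\gamma/2$.

**Lemma 3.6 (One epoch).**
$$\mathbb E\,\Psi(S')-\Psi(S)\le\frac\gamma2-\gamma\,\mathbb P(\text{triggered})+\frac{\mathbb E\tau}T .$$

*Proof.* Let $\Gamma=\sum_kc_k\|X^k_\tau\|_S^2$. Since $X=\sum_kX^k_\tau$, Cauchy–Schwarz gives $\|X\|_S^2\le\Gamma/16$, and (5) gives $\|X\|_S\le\rho/8$. Also $\|\xi\|_S\le\zeta\le\rho/8$, and $0\le D\le1/8$ because $\tau\le m$. With (1), these bounds show that $|X+\xi-D|\le r/2$. They also give $\|D\|_S^2\le\langle w,D\rangle/8$.

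Apply Lemma 3.2(i) in each coordinate and average over $\xi$:
$$\begin{aligned}\mathbb E_\xi\Psi(S')-\Psi(S)&\le\langle w,X-D\rangle+4\|X\|_S^2+4\|D\|_S^2+2\zeta^2\\&\le\langle w,X\rangle-\tfrac12\langle w,D\rangle+\Gamma/4+2\zeta^2 .\end{aligned} \tag{6}$$

We next bound $\langle w,X\rangle$. The circulations defining $p$ and $\mathrm{Bal}$ give
$$\langle w,g^0_t\rangle=0,\qquad\langle w,g^{k+1}_t\rangle=-c_k\langle\tilde X^k_{t-1},g^k_t\rangle_S\quad(0\le k\le h-2).$$
At the last level, $|c_{h-1}\langle\tilde X^{h-1}_{t-1},g^{h-1}_t\rangle_S|\le\rho\zeta3^{-(h-1)}\le1/T$. Hence
$$\langle w,X\rangle\le\frac\tau T-\sum_{k=0}^{h-1}\sum_{t\le\tau}c_k\langle X^k_{t-1}+Z^k_{t-1},\,g^k_t\rangle_S .$$
The noiseless part telescopes:
$$\sum_{t\le\tau}\langle X^k_{t-1},g^k_t\rangle_S=\tfrac12\|X^k_\tau\|_S^2-\tfrac12\sum_{t\le\tau}\|g^k_t\|_S^2 .$$
Both $u^k_t$ and the event $\{t\le\tau\}$ are determined before the coins of round $t$. So (F2) and (3) give
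$$\mathbb E\sum_{t\le\tau}\|g^k_t\|_S^2\le9^{-k}\,\mathbb E\langle w,D\rangle/64 .$$
Using $\sum_kc_k9^{-k}\le64$ and Lemma 3.5, we obtain
$$\mathbb E\langle w,X\rangle\le\mathbb E\Big[\frac\tau T-\frac\Gamma2+\frac12\langle w,D\rangle\Big]+8h\zeta\rho. \tag{7}$$

Together, (6) and (7) bound the expected change in potential by $\gamma/2-\mathbb E\Gamma/4+\mathbb E\tau/T$. If the epoch is triggered at level $k$, then $\|X^k_\tau\|_S\ge\rho/c_k-\zeta\ge\rho/(2c_k)$. In that case $\Gamma\ge\rho^2/(4c_k)\ge4\gamma$, which proves the lemma. ∎

Let $M$ be the number of epochs and $S^{\rm fin}$ the final state. At most $T/m+1\le4096\eta^2T+1$ epochs are not triggered, and $\gamma\le1/4096$. Summing Lemma 3.6 over the epochs gives the first relation below, and summing the updates gives the second:
$$\mathbb E\,\Psi(S^{\rm fin})-\Psi(s_0\mathbf 1)\le\eta^2T+2-\frac\gamma2\,\mathbb EM,\qquad S^{\rm fin}_{ij}=s_0+\eta\hat R_{ij}-d_i+\Xi_{ij}. \tag{8}$$
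Here $\hat R$ is $R$ computed from the estimates $\hat l_t$, $d_i\ge0$ is the sum of the penalties $D_{ij}$ over all epochs, and $\Xi$ is the sum of the vectors $\xi$.

Now specialize to full information. Then $\hat R=R$ and $\sum_id_i=256\eta^2T$. Every coordinate of $S^{\rm fin}$ is at least $s_0-T(2\eta+256\eta^2+\zeta)\ge s_0-T$. A map $\phi$ selects at most $N$ coordinates of $\mathcal E$, at most one for each $i$. By Lemma 3.2(ii),
$$\begin{aligned}\eta\,\mathrm{Swap}(R)&\le\sum_{ij}(S^{\rm fin}_{ij})_++N\ln N+256\eta^2T+\sqrt N\,\|\Xi\|_2\\&\le\Psi(S^{\rm fin})-\Psi(s_0\mathbf 1)+2N+N\ln N+256\eta^2T+\sqrt N\,\|\Xi\|_2 .\end{aligned}$$
The vectors $\xi$ are martingale differences of Euclidean norm at most $\zeta$, and $\zeta^2\le\gamma$. Therefore
$$\sqrt N\,\mathbb E\|\Xi\|_2\le\sqrt{N\gamma\,\mathbb EM}\le\frac\gamma2\,\mathbb EM+\frac N2 .$$
The term in $\mathbb EM$ cancels against (8). Including the cost of truncating the noise,
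$$\mathbb E\,\mathrm{Swap}(R)\le\frac{N(\ln N+4)}\eta+257\eta T+4 .$$
Since $1/\eta_0=O(N^3h^{5.5}\Lambda/\varepsilon)$, the stated choice of $\eta$ proves the theorem. ∎

### 3.2 A Lower Bound on the Price

**Theorem 3.7.** *For every $\varepsilon$-differentially private algorithm, there is a loss sequence on which*
$$\mathbb E\,\mathrm{Swap}(R)\ge\mathrm{Swap}(\mathbb ER)\ge\frac{\min\{T,N/\varepsilon\}}{\mathrm{polylog}(N)} .$$

We use the following special case of the oblivious lower bound of Dagan et al. (2024); see also Peng and Rubinstein (2024).

**Fact 3.8.** *There are absolute constants $c\in(0,1]$ and $C>0$ with the following property. Let $\alpha=c/\ln^C(2N)$ and $1\le n\le N$. There is a distribution over $(f_1,\dots,f_n)\in([-1,1]^N)^n$ against which every online learner that plays distributions has expected swap regret at least $\alpha n$.*

*Proof of Theorem 3.7.* The first inequality is Jensen's. For the second, put $b=\min\{T,\lceil\alpha/(8\varepsilon)\rceil\}$ and $n=\min\{N,\lfloor T/b\rfloor\}$. Draw $f_1,\dots,f_n$ from Fact 3.8, repeat each of them $b$ times, and pad with zeros.

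Let $\bar x_t$ be the mean output in round $t$, given the losses. For $t$ in the $j$th block, let $y_t$ be the mean output when the earlier copies of $f_j$ in that block are replaced by zeros. There are at most $b-1$ such copies. By group privacy, corresponding coordinates of $\bar x_t$ and $y_t$ agree within a factor $e^{\alpha/8}$, so $\|\bar x_t-y_t\|_1\le\alpha/4$.

The average of $y_t$ over block $j$ depends only on $f_1,\dots,f_{j-1}$, so these averages define an online learner. By Fact 3.8, the sequence $(y_t)$ has expected swap regret at least $\alpha nb$. Replacing $y_t$ by $\bar x_t$ changes swap regret by at most $\alpha/2$ per round. Hence some realization of the losses has
$$\mathrm{Swap}(\mathbb ER)\ge\frac{\alpha nb}2\ge\frac\alpha2\min\Big\{\frac T2,\ \frac{\alpha N}{8\varepsilon}\Big\}. \qquad ∎$$

## 4 Differentially Private Multi-Armed Bandits

**Theorem 4.1.** *Run Algorithm 1 with the feedback rule of Algorithm 3 and $\eta=\min\{\eta_0,\sqrt{\ln N/T}\}$. The sequence of arms is $\varepsilon$-differentially private, and on every loss sequence*
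$$\mathrm{Swap}(\mathbb ER)=O\Big(N\sqrt{T\log N}+\frac{N^{4.5}\log^8(NT)}\varepsilon\Big).$$

Importance weighting by $x_t$ would make the estimates depend on the noise, and so recreate the feedback loop. We instead learn only from arms drawn from $p$.

> **Algorithm 3: Bandit feedback rule**
>
> Use $\sigma=\sqrt{r/w}$, $\pi=\mathbf 1$ and $G=4N/\sqrt\omega$. To play $x_t$, toss a fair coin.
>
> - On heads, draw $a\sim p$, pull $a$, and set $\hat l_t=2l_t(a)e_a/p_a$.
> - On tails, pull an arm drawn from $2x_t-p$, and set $\hat l_t=0$.

By (3), $2x_t-p$ is a distribution. The pulled arm has law $x_t$, and $\hat l_t$ is unbiased. The feedback coins are the toss and the draw of $a$.

**Lemma 4.2.** *Algorithm 3 satisfies (F1) and (F2).*

*Proof.* Let $|u|\le p$. Both parts use the identity $\sum_ip_iw_{ia}=p_a\sum_jw_{aj}$.

On tails, (F1) is trivial. On heads, $g(u,\hat l_t)$ is supported on pairs containing $a$. Since $1/\sigma=w/\sqrt{wr}\le w/\sqrt\omega$,
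$$\|g(u,\hat l_t)/\sigma\|_1\le\frac{2\eta}{p_a\sqrt\omega}\Big(p_a\sum_jw_{aj}+\sum_ip_iw_{ia}\Big)=\frac{4\eta}{\sqrt\omega}\sum_jw_{aj}\le\eta G .$$

For (F2), note that $\mathbb E(\hat l_t(i)-\hat l_t(j))^2\le2/p_i+2/p_j$ for $i\ne j$. Using $r\ge1$ and $p_i\le1$,
$$\mathbb E\|g(u,\hat l_t)\|_S^2\le2\eta^2\sum_{ij}w_{ij}+2\eta^2\sum_j\frac1{p_j}\sum_ip_iw_{ij}=4\eta^2\sum_{ij}w_{ij}. \qquad ∎$$

### 4.1 Proof of Theorem 4.1

**Privacy:** On heads, the pulled arm is part of the transcript in Lemma 3.4. On tails, it is drawn from a distribution determined by that transcript, and its loss is discarded. Privacy follows by post-processing.

**Regret Analysis:** Truncate the noise as before, so that (8) holds. Each epoch moves the state by at most $r/2$ in each coordinate, so all variables below are bounded.

Since $x_t$ is determined before the coins of round $t$, we have $\mathbb E\hat R=\mathbb ER$. Also $\mathbb E\Xi=0$ and $d_i=256\eta^2T$. Thus $\bar S=\mathbb ES^{\rm fin}$ satisfies
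$$\bar S_{ij}=s_0+\eta\,\mathbb ER_{ij}-256\eta^2T\ge s_0-T .$$
Lemma 3.2(ii), convexity of $\Psi$, and (8) give
$$\sum_{ij}(\bar S_{ij})_+\le\mathbb E\,\Psi(S^{\rm fin})-\Psi(s_0\mathbf 1)+2N\le\eta^2T+2+2N .$$
Summing over the coordinates selected by any $\phi$, and including the cost of truncation,
$$\mathrm{Swap}(\mathbb ER)\le\frac{N(\ln N+4)}\eta+257\eta NT+4 .$$
Here $1/\eta_0=O(N^{3.5}h^6\Lambda/\varepsilon)$, and the theorem follows. ∎

## 5 Conclusion

Against an oblivious adversary, the price of privacy for swap regret is additive under both kinds of feedback. With full information and $T\ge N/\varepsilon$, it lies between $N/\varepsilon$ and $N^4/\varepsilon$ up to logarithms. We have not determined the exponent.

The cascade relies on the stability of stationary distributions in Lemma 3.3. We know no analogue of that lemma for general Blackwell approachability, and we leave open whether privacy is free there.

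## References

- N. Agarwal and K. Singh. The price of differential privacy for online learning. ICML 2017. arXiv:1701.07953.
- I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich and T. Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. STOC 2022.
- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
- H. Asi, V. Feldman, T. Koren and K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023. arXiv:2210.13537.
- H. Asi, V. Raman and K. Talwar. Faster rates for private adversarial bandits. 2025. arXiv:2505.21790.
- H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal and K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. 2026. arXiv:2612.28113.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
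- S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT 2018.
- N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. STOC 2024.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC 2010.
- D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
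- S. Ito. A tight lower bound and efficient reduction for swap regret. NeurIPS 2020.
- M. Kearns, M. Pai, A. Roth and J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.
- B. H. Zhang, I. Anagnostides, G. Farina and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS 2024.

## Appendix A: Proof of Lemma 3.2

(i) The function $r$ is $1$-Lipschitz. The function $\ln w$ is continuous and piecewise smooth, with $|(\ln w)'|\le1/r$. For $|y|\le r(s)/2$ we have $r(s+y)\ge r(s)/2$, and therefore
$$|\ln w(s+y)-\ln w(s)|\le2|y|/r(s)\le1 .$$
Since $e^x-1\le2x$ on $[0,1]$, it follows that $|w(s+y)-w(s)|\le4w(s)|y|/r(s)$. Integrating from $0$ to $z$ proves (i).

(ii) If $s\ge s_0$, then $\psi(s)-\psi(s_0)\ge s_+$, because $w>0$ everywhere and $w=1$ on $[0,\infty)$. Otherwise $\ln\omega-T\le s<s_0$, and
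$$\psi(s_0)-\psi(s)\le\int_{-\infty}^{s_0}e^y\,dy+\int_0^T\frac{\omega\,dy}{1+y}=\frac1N+\frac{\ln(1+T)}{Nh}\le\frac2N. \qquad ∎$$

## Appendix B: Proof of Lemma 3.3

Consider the linear map that sends $v$ to the vector with coordinates $\sum_j(v_iw_{ij}-v_jw_{ji})$. All weights are positive, so its kernel is spanned by $p$. Its range lies in the subspace of vectors whose entries sum to zero. Since $p$ is not in that subspace, the map is a bijection on it. This gives existence and uniqueness.

For the bound, put $\theta'_{ij}=u_i\theta_{ij}/p_i$, so that $\|\theta'\|_2\le\alpha\|\theta\|_2$. Let $p(y)$ be the probability vector for which $\big(p_i(y)\,w_{ij}e^{y\theta'_{ij}}\big)$ is a circulation. The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that
$$p_i(y)=\frac{W_i(y)}{\sum_jW_j(y)},\qquad W_i(y)=\sum_{\mathcal T}\ \prod_{f\in\mathcal T}w_f\,e^{y\theta'_f},$$
where $\mathcal T$ ranges over the spanning trees directed toward $i$. In particular, $p(y)$ is smooth. Differentiating the circulation identity and $\sum_ip_i(y)=1$ at $y=0$ shows that $v=p'(0)$.

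The product for a tree $\mathcal T$ has logarithmic derivative $\sum_{f\in\mathcal T}\theta'_f$. By Cauchy–Schwarz, this is at most $\sqrt N\|\theta'\|_2$ in absolute value. The same bound holds for the logarithmic derivative of any positive sum of such products, and hence for those of $W_i$ and $\sum_jW_j$. Thus $|v_i|/p_i\le2\sqrt N\,\alpha\|\theta\|_2$. ∎
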